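\documentclass[graybox]{svmult}

\usepackage{newtxtext}
\usepackage[varvw]{newtxmath}
\usepackage{mathtools}
\usepackage{booktabs}

\renewcommand{\refeq}[1]{Eq.~\ref{#1}}
\newcommand{\refthm}[1]{Thm.~\ref{#1}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\Arg}{\operatorname{Arg}}

\begin{document}

\title*{A Near-Optimal PCG Iteration Bound for Any Number of Eigenvalue Clusters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\abstract{An iteration bound for the preconditioned conjugate gradient (PCG) method in exact arithmetic is derived from the edges of the eigenvalue clusters. For any number of clusters, of any widths and separations, it does not exceed the worst-case iteration count for half the tolerance. For tolerances up to $1/2$ it is therefore within a factor two of the best bound that uses the same data. For the same clusters, it is never larger than the bound of Soliman, Cumaru and Heinlein or the Totik--Widom bound, and each of these can be larger by an arbitrary factor. The proof shows that residual polynomials may be replaced by functions analytic off the clusters, at the cost of a factor two in the error. A closed-form relaxation is also given. If all clusters have condition number at least 2 and all gap ratios are at least 10, it is complemented by an explicit lower bound. For a fixed number of such clusters, the ratio of the two tends to one as the gap ratios tend to infinity and the tolerance to zero.}

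\section{Introduction}\label{sec:introduction}
We consider the PCG method for $A\mathbf{u}=\mathbf{b}$ with a preconditioner $M$, where $A$ and $M$ are symmetric positive definite. The motivating example is a discretization of $-\nabla\cdot(\mathcal{C}\nabla u)=f$ with a two-level Schwarz preconditioner. When $\mathcal{C}$ has high contrast, the eigenvalues of $M^{-1}A$ can form widely separated groups, and the condition number $\kappa$ says little about convergence. Accordingly, we assume that
\begin{equation}
\sigma(M^{-1}A)\subset E\coloneqq\bigcup_{i=1}^s I_i,\qquad I_i=[a_i,b_i],\qquad 0<a_1\le b_1<a_2\le\dots<a_s\le b_s.
\label{eq:clusters}
\end{equation}
Singleton clusters are allowed. We write $\kappa_i=b_i/a_i$ for the cluster condition numbers and $\Gamma_i=a_{i+1}/b_i$ for the gap ratios. The question is how many iterations these data guarantee to be sufficient for a relative error $\epsilon\in(0,1)$.

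Our starting point is the bound $m_s$ of Soliman, Cumaru and Heinlein \cite[Thm.~1 and Eqs.~12--13]{SCH}. It extends a two-cluster argument of Axelsson \cite{Axelsson} by multiplying one Chebyshev polynomial per cluster. Such products also occur in Kelner et al.\ \cite[Sect.~6.6]{Kelner}. For first-order methods and fixed $s$, that work gives an upper bound of order $\prod_i\sqrt{\kappa_i}\,(\ln\kappa)^{s-1}\ln(1/\epsilon)$. For $\kappa_i\ge2$ it also gives a lower bound in which $(\ln\kappa)^{s-1}$ is replaced by $\prod_{i<s}0.03\ln(16\Gamma_i)$ \cite[Thms.~1.6 and 1.7]{Kelner}. These two expressions differ by a factor at least exponential in $s$.

A second approach uses potential theory \cite{DTT}. It provides the lower bound of Schiefermayr \cite{Schiefermayr} and the Totik--Widom upper bound of Christiansen, Simon and Zinchenko \cite{CSZ}, recently extended to sets with isolated points \cite{DZ}. These error bounds differ by a factor that depends on $E$ and can be arbitrarily large. For a fixed $E$ without singletons, the worst-case error is asymptotic to twice the value of an extremal problem for analytic functions; see Widom \cite{Widom} and \cite[Thm.~1.1]{CSZ}. That limit gives no guarantee at a prescribed iteration. Estimates sharp up to a universal constant were obtained in \cite{BH} for certain weighted problems on one interval.

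Here we prove that Widom's asymptotic value is an upper bound at every iteration, and we express it algebraically in the cluster edges. This determines the worst-case error within a factor two for every set of the form in \refeq{eq:clusters}. We then derive a closed-form iteration bound, with a matching lower bound when $\kappa_i\ge2$ and the gap ratios are large. All results assume exact arithmetic.

\section{Near-optimal multi-cluster PCG iteration bound}\label{sec:bound}
Let $\mathbf{u}^*$ be the solution, $\mathbf{u}_m$ the $m$-th iterate, $\mathcal{P}_m$ the real polynomials of degree at most $m$, and $\|\cdot\|_E$ the maximum norm on $E$. The standard estimate is
\[
\frac{\|\mathbf{u}^*-\mathbf{u}_m\|_A}{\|\mathbf{u}^*-\mathbf{u}_0\|_A}\le\Err_m\coloneqq\min_{r\in\mathcal{P}_m,\ r(0)=1}\|r\|_E .
\]
If $\Err_m>0$, the alternation theorem states that the minimizer takes the values $\pm\Err_m$ alternately at $m+1$ points of $E$. For a matrix whose eigenvalues are these points and the edges, some initial error attains $\Err_m$ \cite{Greenbaum}. The smallest valid bound that depends only on the edges and on $\epsilon$ is thus
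\[
m_*(\epsilon)\coloneqq\min\{m:\Err_m\le\epsilon\}.
\]

We first state the existing bounds. Put $L=\operatorname{arcosh}(1/\epsilon)\le\ln(2/\epsilon)$ and
\[
\gamma_i=\frac{\sqrt{\kappa_i}-1}{\sqrt{\kappa_i}+1},\qquad g_i=-\ln\gamma_i\in(0,\infty],\qquad
S_i(z)=\left(\frac{\sqrt{a_i-z}+\sqrt{b_i-z}}{\sqrt{a_i}+\sqrt{b_i}}\right)^2 .
\]
The roots are positive to the left of $I_i$, and values on $E$ are always limits from the upper half-plane $\mathbb{H}$. The function $S_i$ decreases from $1$ to $\gamma_i$ on $[0,a_i]$. It satisfies $|S_i|\ge\gamma_i$ everywhere, with equality on $I_i$, and it is negative with increasing modulus on $(b_i,\infty)$. In the absence of singletons, the bound of \cite{SCH} is $m_s=\sum_ip_i$, where $p_i$ is the least nonnegative integer with\footnote{We read the quotient under the logarithm in \cite[Eq.~12]{SCH} as $1/|S_j(b_i)|$, which is the choice of signs that its derivation requires.}
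\begin{equation}
\gamma_i^{p_i}\prod_{j<i}|S_j(b_i)|^{p_j}\le\epsilon/2 .
\label{eq:old}
\end{equation}
If $E$ is infinite, let $G(z,y)$ be the Green function of $\overline{\mathbb{C}}\setminus E$. By \cite{Schiefermayr}, \cite[Eq.~1.8]{CSZ} and \cite[Thm.~3.1]{DZ},
\begin{equation}
\frac{1}{\cosh(mG(0,\infty))}\le\Err_m\le\frac{\mathrm{e}^{\mathcal{H}}}{\cosh(mG(0,\infty))},\qquad
\mathcal{H}=\sum_{j<s}\ \sup_{b_j<y<a_{j+1}}G(y,0).
\label{eq:tw}
\end{equation}
The right inequality is the Totik--Widom bound.

To go further, we enlarge the set of trial functions. Let $\mathcal{F}_m$ consist of the functions that are holomorphic in $\mathbb{H}$, continuous on $\mathbb{H}\cup\mathbb{R}$, real on $\mathbb{R}\setminus E$, and $\mathcal{O}(|z|^m)$ at infinity. By reflection they are holomorphic in $\mathbb{C}\setminus E$. For example, $\mathcal{P}_m\subset\mathcal{F}_m$ and $S_i\in\mathcal{F}_1$. The next theorem shows that using $\mathcal{F}_m$ costs at most a factor two, whatever the number of clusters. The band structure at the start of its proof is classical; cf.\ \cite[Sect.~3]{CSZ}.

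\begin{theorem}\label{thm:transfer}
If $f\in\mathcal{F}_m$, $f(0)=1$ and $\|f\|_E\le\rho\le1$, then $\Err_m\le 2\rho/(1+\rho^2)$.
\end{theorem}
\begin{proof}
For $m=0$ the maximum principle forces $\rho=1$. We may therefore assume $m\ge1$ and $\Err_m>0$. Let $T$ be the minimizing polynomial divided by $\Err_m$, with alternation points $x_0<\dots<x_m$ in $E$. Since $\deg T\le m$, it takes every value of $(-1,1)$ exactly once in each $(x_{k-1},x_k)$, and nowhere else in $\mathbb{C}$. These preimages form open intervals $J_k=(l_k,l_k')\subset(x_{k-1},x_k)$. As $T$ is an open map, $\tilde E\coloneqq T^{-1}([-1,1])$ is the union of their closures. It contains $E$.

Let $\Psi=T+\sqrt{T^2-1}$, with the branch for which $|\Psi|>1$ off $\tilde E$. This function is holomorphic in $\mathbb{C}\setminus\tilde E$, continuous on $\mathbb{H}\cup\mathbb{R}$, and has a pole of order $m$ at infinity. Because $\Psi+1/\Psi=2T$, it is real on $\mathbb{R}\setminus\tilde E$ and nonreal on every $J_k$. It suffices to show $\rho\Psi(0)\ge1$, since then $1/\Err_m=T(0)\ge(\rho^{-1}+\rho)/2$.

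Suppose that $\rho<1/\Psi(0)$. Choose $c$ strictly between these numbers such that
\[
D=c-f/\Psi
\]
vanishes at none of the points $l_k,l_k'$. The function $D$ is holomorphic in $\overline{\mathbb{C}}\setminus\tilde E$ and real on $\mathbb{R}\setminus\tilde E$. On $E$ we have $\operatorname{Re}D>0$. On $J_k\setminus E$, $f$ is real and $\Psi$ is not, so $D$ is nonreal or equal to $c$. Hence
\begin{equation}
D(x)\notin(-\infty,0]\qquad\text{for }x\in E\cup J_1\cup\dots\cup J_m .
\label{eq:omit}
\end{equation}
In particular, $D$ has no zero on $\tilde E$ and finitely many on $\mathbb{R}\cup\{\infty\}$. Traverse $\mathbb{R}\cup\{\infty\}$ from left to right, avoiding these zeros by small arcs in $\mathbb{H}$. Each arc changes $\arg D$ by $-\pi$ times the multiplicity of its zero. By the argument principle, the total change of $\arg D$ is nonnegative.

Fix $t\in J_k$, and let $\Arg$ denote the principal argument. We claim that the change from $x_{k-1}$ to $t$ is at most $\Arg D(t)-\Arg D(x_{k-1})$. If $l_k=x_{k-1}$, or if $D>0$ on $[x_{k-1},l_k]$, then equality holds by \refeq{eq:omit}. Otherwise $D$ is real on $[x_{k-1},l_k]$, positive at $x_{k-1}$, and has a zero inside. The change up to $l_k$ is then at most $-\pi$. By \refeq{eq:omit}, the change from $l_k$ to $t$ is at most $\Arg D(t)+\pi$, and the claim follows. The same argument on $[l_k',x_k]$ bounds the change from $t$ to $x_k$ by $\Arg D(x_k)-\Arg D(t)$.

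The values $D(x_0)$ and $D(x_m)$ are real by continuity, hence positive. Summing over $k$, the change along $[x_0,x_m]$ is at most $0$. On the rest of the extended real line $D$ is real, and it has a zero because $D(0)<0<D(x_0)$. The total change is therefore at most $-\pi$, a contradiction.
\end{proof}

We now compute the best $\rho$. Let $n=\lfloor m/2\rfloor$ and, for $\tau\in\{-1,1\}^{s-1}$, define
\begin{equation}
w_\tau(z)=(a_1-z)^{-1/2}(b_s-z)^{-(-1)^m/2}\prod_{j<s}\left(\frac{b_j-z}{a_{j+1}-z}\right)^{\tau_j/2},
\label{eq:w}
\end{equation}
holomorphic in $\mathbb{C}\setminus E$ and positive on $(-\infty,a_1)$. Let $R_\tau=P/Q$ be its $n$-th Pad\'e approximant at infinity. That is, $P$ and $Q\neq0$ are polynomials with $\deg Q\le n$ and $w_\tau Q-P=\mathcal{O}(z^{-n-1})$. Set
\begin{equation}
\rho_m\coloneqq\max_\tau\frac{w_\tau(0)-R_\tau(0)}{w_\tau(0)+R_\tau(0)} .
\label{eq:rho}
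\end{equation}
Each quotient is obtained from the edges by rational operations and one square root. Weights of the type $|w_\tau|$ go back to Akhiezer \cite{Akhiezer} and were used for iterative solvers in \cite{BT}. In the following proof, the duality argument and the function $W$ follow Widom \cite{Widom}, and Step~3 follows the pattern of Akhiezer's construction of orthogonal polynomials.

\begin{theorem}\label{thm:main}
For every $E$ as in \refeq{eq:clusters} and every $m\ge0$,
\begin{equation}
\rho_m\le\Err_m\le\frac{2\rho_m}{1+\rho_m^2}.
\label{eq:main}
\end{equation}
Moreover, $\rho_m\le\|f\|_E$ for every $f\in\mathcal{F}_m$ with $f(0)=1$.
\end{theorem}
\begin{proof}
In Steps 1--3 we assume that there are no singletons.

\emph{Step 1: the lower bounds.} Let $K$ be holomorphic off $E$, real on $\mathbb{R}\setminus E$ and $\mathcal{O}(1/z)$ at infinity. Suppose it is continuous up to $E$ from above, except for growth $\mathcal{O}(|z-e|^{-1/2})$ at the edges $e$. Cauchy's formula then gives
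\begin{equation}
K(z)=\frac1\pi\int_E\frac{\operatorname{Im}K(x)}{x-z}\,dx .
\label{eq:cauchy}
\end{equation}
Fix $\tau$ and write $w=w_\tau$. Following the arguments of the factors in \refeq{eq:w} along the real axis shows that $w=\mathrm{i}|w|$ on $E$ and that $w$ has sign $\tau_j$ on the $j$-th gap. At infinity, $w$ has exact order $z^{m-2n-1}$. By \refeq{eq:cauchy}, $w(z)=w(\infty)+\int(x-z)^{-1}d\mu(x)$ with $d\mu=|w|\,dx/\pi$ on $E$.

The Pad\'e condition says that $Q$ is $\mu$-orthogonal to $\mathcal{P}_{n-1}$ and that $wQ-P=\int Q(x)(x-z)^{-1}d\mu(x)$. The zeros of $Q$ lie in $[a_1,b_s]$, so we may normalize $Q(0)=1$. Orthogonality yields
\begin{equation}
w(0)-R_\tau(0)=\int\frac{Q^2}{x}\,d\mu=\min_{r\in\mathcal{P}_n,\ r(0)=1}\int\frac{r^2}{x}\,d\mu\le w(0).
\label{eq:gauss}
\end{equation}
Put $X=wQ-P=\mathcal{O}(z^{-n-1})$ and $Y=wQ+P=\mathcal{O}(z^{m-n-1})$. Both are positive at $0$ by \refeq{eq:gauss}. On $E$ we have $Y=-\overline{X}$, and hence $XY/w=\mathrm{i}|X^2/w|$. For $f\in\mathcal{F}_m$ with $f(0)=1$, \refeq{eq:cauchy} applies to $fX^2/w$ and to $XY/w$. Thus
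\[
\frac{X(0)^2}{w(0)}\le\frac{\|f\|_E}{\pi}\int_E\left|\frac{X^2}{w}\right|\frac{dx}{x}=\|f\|_E\,\frac{X(0)Y(0)}{w(0)} .
\]
Since $\tau$ was arbitrary, $\rho_m\le\|f\|_E$. Taking polynomials for $f$ gives $\rho_m\le\Err_m\le1$.

\emph{Step 2: an extremal function.} Let $\omega_y$ be the harmonic measure of $\overline{\mathbb{C}}\setminus E$ at $y$, understood as a point mass if $y$ is an edge. We use the standard identities
\begin{equation}
\begin{aligned}
G(z,\infty)&=\int\ln|z-t|\,d\omega_\infty(t)-\ln\operatorname{cap}E,\\
G(z,y)&=\int\ln|z-t|\,d\omega_y(t)-\ln|z-y|+G(y,\infty).
\end{aligned}
\label{eq:green}
\end{equation}
Let $\Omega(y)\in\mathbb{R}^{s-1}$ have components $\omega_y(I_1\cup\dots\cup I_k)$, $k<s$. It is continuous on each closed gap, and $\Omega(b_j)-\Omega(a_{j+1})$ is the $j$-th unit vector. For $t\in[0,1]^{s-1}$ put $z_j=a_{j+1}+t_j(b_j-a_{j+1})$. Then $V(t)=\sum_j\Omega(z_j)-t$ agrees on opposite faces of the cube, so it extends to a continuous $\mathbb{Z}^{s-1}$-periodic map. By Brouwer's theorem, the bounded map $t\mapsto m\Omega(\infty)-V(t)$ has a fixed point. Reducing it modulo $1$ gives points $z_j\in[b_j,a_{j+1}]$ for which $\chi=m\omega_\infty-\sum_j\omega_{z_j}$ has integer mass on every cluster. Consequently,
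\[
W(z)=C\prod_{j<s}(z_j-z)\,\exp\int\ln(t-z)\,d\chi(t),\qquad C>0,
\]
is real on $\mathbb{R}\setminus E$ and positive on $(-\infty,a_1)$. By \refeq{eq:green} we can choose $C$ such that
\[
\ln|W(z)|=mG(z,\infty)-\sum_{j<s}G(z,z_j),
\]
where a term vanishes if $z_j$ is an edge. Green functions of a finite union of intervals and their conjugates are continuous up to either side of $E$. Hence $W\in\mathcal{F}_m$ and $|W|=1$ on $E$.

\emph{Step 3: identification of $W(0)$.} Let
\[
\Lambda(z)=\prod_{j<s}(z_j-z)\prod_{i\le s}\bigl((a_i-z)(b_i-z)\bigr)^{-1/2},
\]
positive on $(-\infty,a_1)$. Then $\Lambda=\mathrm{i}|\Lambda|$ on $E$, and $\Lambda/W$ has neither zeros nor poles in $\mathbb{C}\setminus E$. Let $\tau_j$ be its sign on the $j$-th gap, and take $w=w_\tau$. The function $w\Lambda/W$ is positive on the gaps and on $(-\infty,a_1)$. Its zero at infinity has the even order $2n+2$, so it is also positive on $(b_s,\infty)$.

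Now define $X$ as a square root of $w\Lambda/W$ in $\mathbb{H}$, and put $Y=WX$. Both are real on $\mathbb{R}\setminus E$. On $E$ we have $XY=w\Lambda=-|X|^2$, so $Y=-\overline{X}$. Therefore
\[
P=\frac{Y-X}{2},\qquad Q=\frac{Y+X}{2w}
\]
are real on $\mathbb{R}$ away from the edges. Near an edge $e$, $|W|$ is close to $1$, and each of $w$, $1/w$ and $\Lambda$ is $\mathcal{O}(|z-e|^{-1/2})$. So $P$ and $Q$ obey this growth bound too. After reflection their singularities are removable, and they are polynomials.

We have $Q=\mathcal{O}(z^n)$ and $wQ-P=X=\mathcal{O}(z^{-n-1})$, and $Q(0)\ne0$ because $W(0)>0$. Thus $P/Q=R_\tau$, and the corresponding quotient in \refeq{eq:rho} equals $X(0)/Y(0)=1/W(0)$. Step~1 with $f=W/W(0)$ shows that no other quotient is larger. Hence
\begin{equation}
\rho_m=\frac1{W(0)}=\exp\Bigl(-mG(0,\infty)+\sum_{j<s}G(z_j,0)\Bigr).
\label{eq:widom}
\end{equation}
Applying \refthm{thm:transfer} to $W/W(0)$ proves the upper bound in \refeq{eq:main}.

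\emph{Step 4: singletons.} Widen each singleton to $[a_i,a_i+\delta]$ and let $\delta\to0$. Every $f\in\mathcal{F}_m$ remains admissible for the widened sets, and its norm tends to $\|f\|_E$. In particular, the min-max values tend to $\Err_m$. The functions $w_\tau$ converge locally uniformly in $\overline{\mathbb{C}}\setminus E$, so their measures converge weakly to a positive measure $\mu$ representing the limit.

If the support of $\mu$ has more than $n$ points, its Gram matrix on $\mathcal{P}_n$ is positive definite. Then \refeq{eq:gauss} holds for $\mu$, and the minima converge. Otherwise $R_\tau=w_\tau$ in the limit, and a test polynomial vanishing on the support shows that the minima tend to $0$. In both cases the quotient in \refeq{eq:rho} converges to its value for $E$, so all inequalities pass to the limit.
\end{proof}

The new multi-cluster PCG iteration bound is
\begin{equation}
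\hat m(\epsilon)\coloneqq\min\{m:\rho_m\le\mathrm{e}^{-L}\}.
\label{eq:mhat}
\end{equation}

\begin{corollary}\label{cor:bound}
For every $E$ as in \refeq{eq:clusters} and every $\epsilon\in(0,1)$,
\[
m_*(\epsilon)\le\hat m(\epsilon)\le m_*(\epsilon/2).
\]
If $\epsilon\le1/2$, then $\hat m(\epsilon)\le2m_*(\epsilon)$. For the same clusters, $\hat m$ exceeds neither $m_s$ nor the iteration bound given by \refeq{eq:tw}, whenever these are defined.
\end{corollary}
\begin{proof}
The right side of \refeq{eq:main} equals $1/\cosh(\ln\rho_m)$, which is at most $\epsilon$ exactly when $\rho_m\le\mathrm{e}^{-L}$. Together with $\rho_m\le\Err_m$ and $\epsilon/2\le\mathrm{e}^{-L}$, this gives the displayed inequalities. Squaring a residual polynomial shows $\Err_{2m}\le\Err_m^2$, which gives the factor two.

With the degrees from \refeq{eq:old}, take $f=\prod_iS_i^{p_i}\in\mathcal{F}_{m_s}$. The properties of the $S_i$ give $\|f\|_E\le\epsilon/2$. Hence $\rho_{m_s}\le\epsilon/2$ and $\hat m\le m_s$.

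Finally, $\cosh x\le\mathrm{e}^y\cosh(x-y)$ for $y\ge0$. By \refeq{eq:widom}, the upper bound in \refeq{eq:main} is therefore at most the one in \refeq{eq:tw}. This extends to infinite sets with singletons by Step~4, since the Green functions of the widened sets increase to $G$.
\end{proof}

The gain over \refeq{eq:tw} is unbounded. Fix $s$ points $a_i\in[1,1+\epsilon/2]$, put $b_i=a_i+\delta$ and let $\delta\to0$. Eventually $\Err_1\le\epsilon/2$, so $\hat m=1$. By \refeq{eq:green}, $G(0,\infty)\to\infty$ and $G(y,0)=G(0,\infty)+\mathcal{O}(1)$ at any fixed point $y$ of a gap. Since \refeq{eq:tw} requires $m>\mathcal{H}/G(0,\infty)$, it gives at least $s-1$ iterations for small $\delta$. The gain over $m_s$ is quantified in Sect.~\ref{sec:examples}.

\section{Closed-form PCG iteration bound}\label{sec:closed}
The maximum in \refeq{eq:rho} has $2^{s-1}$ terms, and its alternative form in \refeq{eq:widom} requires solving $s-1$ equations. A cheaper bound follows from an explicit trial function. As in \cite{SCH}, we treat the clusters from left to right and ensure that later factors do not amplify earlier clusters. The difference is that each factor now cancels the growth of its predecessors at every point of its cluster, instead of compensating for their largest value. Define
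\[
\alpha_i=a_i(1+\gamma_i)^2,\qquad\beta_i=\frac{b_i}{(1+\gamma_i)^2}=\frac{(\sqrt{a_i}+\sqrt{b_i})^2}{4},\qquad d_i=\ln\frac{\alpha_{i+1}}{\beta_i},
\]
so that $\ln\Gamma_i\le d_i\le\ln(16\Gamma_i)$. Starting from $N_0=0$ and $h_1=L$, compute
\begin{equation}
q_i=\max\{1,\lceil h_i/g_i\rceil\},\qquad N_i=N_{i-1}+q_i,\qquad h_{i+1}=h_i+d_iN_i,
\label{eq:recurrence}
\end{equation}
and set $\bar m\coloneqq N_s$. This takes $\mathcal{O}(s)$ operations.

\begin{theorem}\label{thm:closed}
For every $E$ as in \refeq{eq:clusters} and every $\epsilon\in(0,1)$, we have $m_*\le\hat m\le\bar m$.
\end{theorem}
\begin{proof}
Define $f_i\in\mathcal{F}_{q_i}$, with $f_i(0)=1$, by
\[
f_i=S_i^{q_i}U_i^{N_{i-1}},\qquad U_i=\left(\frac{1-\gamma_i^2}{1-\gamma_i^2/S_i}\right)^2,
\]
where $U_i=1$ for a singleton. We claim that
\begin{equation}
|f_i(x)|\le
\begin{cases}
1,&0\le x\le a_i,\\
\mathrm{e}^{-h_i}(\alpha_i/x)^{N_{i-1}},&x\in I_i,\\
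(x/\beta_i)^{N_i}(\alpha_i/x)^{N_{i-1}},&x\ge b_i.
\end{cases}
\label{eq:three}
\end{equation}
For a singleton, $f_i=1-z/a_i$ and the claim is immediate. Otherwise we use the identities $z=\beta_i(1-S_i)(1-\gamma_i^2/S_i)$ and $\alpha_i=\beta_i(1-\gamma_i^2)^2$.

On $I_i$ we have $\gamma_i^2/S_i=\overline{S_i}$, so $|U_i(x)|=\alpha_i/x$. Since $\gamma_i^{q_i}\le\mathrm{e}^{-h_i}$, the second case follows. For $x\ge b_i$ we have $-x/\beta_i\le S_i(x)<0$, and thus $0<U_i\le\alpha_i/\beta_i$. This gives the third case. On $[0,a_i]$, the function $\ln f_i$ is convex in $t=\ln S_i$, because $-\ln(1-\gamma_i^2\mathrm{e}^{-t})$ is convex. Its maximum is therefore attained at $x=0$ or $x=a_i$. The second case gives $f_i(a_i)\le1$, as $h_1>0$ and $h_i\ge d_{i-1}N_{i-1}\ge N_{i-1}\ln(\alpha_i/a_i)$ for $i>1$. This proves \refeq{eq:three}.

Let $f=\prod_jf_j\in\mathcal{F}_{\bar m}$. For $x\in I_i$ the powers of $x$ in \refeq{eq:three} cancel, and
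\[
|f(x)|\le\mathrm{e}^{-h_i}\prod_{j<i}(\alpha_{j+1}/\beta_j)^{N_j}=\mathrm{e}^{-L}.
\]
By \refthm{thm:main}, $\rho_{\bar m}\le\mathrm{e}^{-L}$.
\end{proof}

To assess the sharpness of $\bar m$, we remove the rounding from \refeq{eq:recurrence} and define
\begin{equation}
\nu_0=0,\qquad\eta_1=1,\qquad\nu_i=\nu_{i-1}+\eta_i/g_i,\qquad\eta_{i+1}=\eta_i+d_i\nu_i .
\label{eq:linear}
\end{equation}

\begin{theorem}\label{thm:sharp}
If all $\kappa_i\ge2$ and all $\Gamma_i\ge10$, then for every $\epsilon\in(0,1)$,
\begin{equation}
L\nu_s\prod_{i<s}\left(1-\frac{2\ln\Gamma_i}{\Gamma_i}\right)\le m_*\le\hat m\le\bar m\le(L+2g_1)\,\nu_s .
\label{eq:sharp}
\end{equation}
Here $2g_1<3.6$.
\end{theorem}
\begin{proof}
\emph{Upper bound.} Put $c_i=L+\sum_{j\le i}1/\nu_j$. Since $q_i\le h_i/g_i+1$, induction gives $h_i\le c_{i-1}\eta_i$ and $N_i\le c_i\nu_i$. The assumptions imply $g_j<1.8<d_i$ for all $i,j$. Hence $\nu_{i+1}\ge2\nu_i$ and $c_s\le L+2/\nu_1=L+2g_1$.

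\emph{Lower bound.} Let $\mu=\omega_\infty/G(0,\infty)$ and $y_i=\mu(I_1\cup\dots\cup I_i)$, with $y_0=0$. The left inequality in \refeq{eq:tw} gives $m_*\ge Ly_s$. We show that the $y_i$ nearly dominate the solution of \refeq{eq:linear}. By \refeq{eq:green},
\begin{equation}
\int\ln|1-x/t|\,d\mu(t)=-1\qquad\text{for }x\in E.
\label{eq:equilibrium}
\end{equation}
The arcsine distribution on $I_i$ has logarithmic potential $\ln(\beta_i|S_i(t)|)$. Average \refeq{eq:equilibrium} over $x\in I_i$, first with $x$ arcsine distributed on $I_i$, and then with $1/x$ arcsine distributed on $[1/b_i,1/a_i]$. This gives $\int\phi_i\,d\mu=\int\psi_i\,d\mu=-1$, where
\[
\phi_i(t)=\ln\frac{\beta_i|S_i(t)|}{t},\qquad
\psi_i(t)=2\ln\left|\frac{\sqrt{a_i}\sqrt{1-b_i/t}+\sqrt{b_i}\sqrt{1-a_i/t}}{\sqrt{a_i}+\sqrt{b_i}}\right|.
\]
These formulas show that $\psi_i=-g_i$ on $I_i$, and that
\begin{align}
&\psi_i(t)\ge\ln(\alpha_i/t)+\ln(1-t/a_i)&&\text{for }0<t<a_i,\label{eq:left}\\
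&0\le-\psi_i(t)\le\frac{\sqrt{a_ib_i}}{t-b_i},\qquad t-b_i\le\beta_i|S_i(t)|\le t&&\text{for }t>b_i.\label{eq:right}
\end{align}
The upper bound on $-\psi_i$ uses concavity of the logarithm and $-\ln(1-v)\le v/(1-v)$. Define
\[
e_i=-\int_{t>b_i}\psi_i\,d\mu,\qquad k_i=-\int_{t\ge a_i}\psi_i\,d\mu=g_i(y_i-y_{i-1})+e_i,
\]
so that $k_1=1$ and $e_s=0$.

Let $i<s$. By \refeq{eq:right}, $\phi_i\le0$ for $t>b_i$, so $1\ge-\int_{t\le b_i}\phi_i\,d\mu$. Also, $-\ln|S_i|$ equals $g_i$ on $I_i$ and is nonnegative on $[0,a_i]$. With \refeq{eq:left} we obtain
\begin{equation}
\begin{aligned}
k_{i+1}&=1+\int_{t\le b_i}\psi_{i+1}\,d\mu\ge\int_{t\le b_i}(\psi_{i+1}-\phi_i)\,d\mu\\
&\ge\Bigl(d_i-\frac1{\Gamma_i-1}\Bigr)y_i+k_i-e_i .
\end{aligned}
\label{eq:step}
\end{equation}
To estimate $e_i$, subtract $\int\phi_i\,d\mu=-1$ from \refeq{eq:equilibrium} at $x=a_{i+1}$:
\[
\int\ln\frac{|t-a_{i+1}|}{\beta_i|S_i(t)|}\,d\mu(t)=0 .
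\]
For $t\le b_i$ the integrand is at most $\ln(8\Gamma_i)$, since $\beta_i\gamma_i=(b_i-a_i)/4\ge b_i/8$. For $t\ge a_{i+1}$ it is at most $-(a_{i+1}-b_i)/(t-b_i)$, by \refeq{eq:right}. Consequently,
\[
e_i\le\sqrt{a_ib_i}\int_{t>b_i}\frac{d\mu(t)}{t-b_i}\le\frac{y_i\ln(8\Gamma_i)}{\sqrt{\kappa_i}\,(\Gamma_i-1)} .
\]
Put $\theta_i=(\ln\Gamma_i)/\Gamma_i$ for $i<s$, and $\theta_s=0$. For $\Gamma_i\ge10$ we have $\ln(8\Gamma_i)/(\Gamma_i-1)\le2.12\,\theta_i$, $1/(\Gamma_i-1)\le0.5\,\theta_i$ and $d_i\ge2.3$. Using $1/\sqrt{\kappa_i}\le\min\{g_i/2,1/\sqrt2\}$, we find
\[
e_i\le1.1\,\theta_ig_iy_i,\qquad e_i+\frac{y_i}{\Gamma_i-1}\le2\theta_iy_i\le0.9\,\theta_id_iy_i .
\]
The definition of $k_i$ and \refeq{eq:step} now give
\[
(1+1.1\,\theta_i)\,y_i\ge y_{i-1}+k_i/g_i\quad(i\le s),\qquad k_{i+1}\ge k_i+(1-0.9\,\theta_i)\,d_iy_i\quad(i<s).
\]
Let $\Pi_i=\prod_{j\le i}(1-2\theta_j)$. Since $(1-0.9\,\theta_i)/(1+1.1\,\theta_i)\ge1-2\theta_i>0$, induction with \refeq{eq:linear} yields $y_i\ge\Pi_i\nu_i$ and $k_{i+1}\ge\Pi_i\eta_{i+1}$. In particular, $m_*\ge Ly_s\ge L\Pi_s\nu_s$.
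\end{proof}

Thus, for fixed $s$ and $\kappa_i\ge2$, the optimal count is $m_*=(1+o(1))L\nu_s$ as all $\Gamma_i\to\infty$ and $\epsilon\to0$, uniformly in the $\kappa_i$. For PCG, this identifies the logarithmic factors and the leading constant that are left undetermined by the estimates in \cite{Kelner}.

\section{Numerical examples}\label{sec:examples}
The values below are evaluations of the formulas on model spectra; they do not come from PCG runs.

Both inequalities in \refeq{eq:main} can be equalities. For $E=\{1,2,3\}$ and $m=2$, the choice $\tau=(-1,1)$ gives $w_\tau(0)=2/3$ and $R_\tau(0)=1/2$, and $\rho_2=1/7=\Err_2$. For $E=[1,2]\cup[3,4]$ and $m=2$, the choice $\tau=-1$ gives $w_\tau(0)=\sqrt{3/8}$ and $R_\tau(0)=1/2$. Here $\rho_2=5-\sqrt{24}$ and $2\rho_2/(1+\rho_2^2)=1/5=\Err_2$.

Table~\ref{tab:bounds} treats two high-contrast spectra. In both, $\bar m$ is certified to be within $1.2\%$ of $m_*$, whereas $m_s$ exceeds $m_*$ by at least $28\%$ and $64\%$, respectively.

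\begin{table}[htbp]
\centering
\caption{Bounds for $\kappa_i=10^2$, $\Gamma_i=10^4$ and $\epsilon=10^{-8}$. The classical bound is $m_1=\lfloor\frac12\sqrt{\kappa}\ln(2/\epsilon)+1\rfloor$. Both $m_*$ and $\hat m$ lie between the last two columns.}
\label{tab:bounds}
\setlength{\tabcolsep}{8pt}
\begin{tabular}{ccrrrr}
\toprule
$s$ & $\kappa$ & $m_1$ & $m_s$ & $\bar m$ & lower bound in \refeq{eq:sharp}\\
\midrule
2 & $10^{8}$ & 95,570 & 7,373 & 5,742 & 5,687\\
3 & $10^{14}$ & $9.56\cdot10^{7}$ & 565,616 & 343,359 & 339,434\\
\bottomrule
\end{tabular}
\end{table}

The overestimation by $m_s$ can be arbitrarily large. Fix $s$, $\epsilon$ and $k>0$, take $\Gamma_i=\Gamma$ and $\kappa_i=\Gamma^k$, and let $\Gamma\to\infty$. Then $g_i=g\to0$ and $d_i\sim\ln\Gamma$, while $\ln|S_j(b_i)|\sim(i-j)(k+1)\ln\Gamma$ for $j<i$. From \refeq{eq:old} and \refthm{thm:sharp},
\[
m_s\sim\ln(2/\epsilon)\,g^{-s}\bigl((k+1)\ln\Gamma\bigr)^{s-1},\qquad
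m_*\sim\hat m\sim\bar m\sim L\,g^{-s}(\ln\Gamma)^{s-1}.
\]
The limit of $m_s/\hat m$ is therefore at least $(k+1)^{s-1}$. It grows exponentially with $s$ and is unbounded in $k$ already for two clusters.

\section{Conclusion}\label{sec:conclusion}
An algebraic expression in the cluster edges determines the worst-case PCG error within a factor two, at every iteration and for any number of clusters. The resulting bound $\hat m$ lies between the optimal counts for the tolerances $\epsilon$ and $\epsilon/2$. The closed-form bound $\bar m$ is valid for all cluster configurations, but we have estimated its sharpness only for $\kappa_i\ge2$ and $\Gamma_i\ge10$. Both bounds assume exact arithmetic and clusters that contain the spectrum. If the edges are replaced by early Ritz values, as proposed in \cite{SCH}, they become estimates rather than guarantees. Certified enclosures of the clusters for Schwarz preconditioners would turn them into \textit{a priori} bounds for high-contrast problems.

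\begin{thebibliography}{99}
\bibitem{Akhiezer} Akhiezer, N.I.: Orthogonal polynomials on several intervals. Soviet Math. Dokl. \textbf{1}, 989--992 (1960)
\bibitem{Axelsson} Axelsson, O.: A class of iterative methods for finite element equations. Comput. Methods Appl. Mech. Engrg. \textbf{9}, 123--137 (1976)
\bibitem{BT} Ballew, C., Trogdon, T.: The Akhiezer iteration. arXiv:2312.02384 (2023)
\bibitem{BH} Beckermann, B., Helart, T.: On the sharpness of the weighted Bernstein--Walsh inequality, with applications to the superlinear convergence of conjugate gradients. arXiv:1707.07871 (2017)
\bibitem{CSZ} Christiansen, J.S., Simon, B., Zinchenko, M.: Asymptotics of Chebyshev polynomials, V. Residual polynomials. arXiv:2008.09669 (2020)
\bibitem{DTT} Driscoll, T.A., Toh, K.-C., Trefethen, L.N.: From potential theory to matrix iterations in six steps. SIAM Rev. \textbf{40}, 547--578 (1998)
\bibitem{DZ} Dukes, R., Zinchenko, M.: Widom factors for Chebyshev and residual polynomials on semi-regular subsets of $\mathbb{R}$. arXiv:2608.09884 (2026)
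\bibitem{Greenbaum} Greenbaum, A.: Comparison of splittings used with the conjugate gradient algorithm. Numer. Math. \textbf{33}, 181--193 (1979)
\bibitem{Kelner} Kelner, J., Marsden, A., Sharan, V., Sidford, A., Valiant, G., Yuan, H.: Big-Step-Little-Step: efficient gradient methods for objectives with multiple scales. arXiv:2111.03137 (2021)
\bibitem{Schiefermayr} Schiefermayr, K.: A lower bound for the norm of the minimal residual polynomial. Constr. Approx. \textbf{33}, 425--432 (2011)
\bibitem{SCH} Soliman, P., Cumaru, F., Heinlein, A.: Sharpened PCG iteration bound for high-contrast heterogeneous scalar elliptic PDEs. arXiv:2511.12726 (2025)
\bibitem{Widom} Widom, H.: Extremal polynomials associated with a system of curves in the complex plane. Adv. Math. \textbf{3}, 127--232 (1969)
\end{thebibliography}

\end{document}
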